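# Online Multiple Knapsack with Removals: Ratio 3/2 for Many Bins

Claude

*Autonomous unpublished manuscript*

**Keywords** online algorithms · competitive analysis · multiple knapsack · removable items

**Abstract** We consider online packing into $k$ unit bins, where packed items may be removed for good and the objective is the total profit. For arbitrary sizes and profits, Cygan, Jeż and Sgall gave a deterministic algorithm with competitive ratio $3+O(1/k)$. We give one with ratio $3/2+O((\log k/k)^{1/5})$. For sufficiently large $k$, this also beats their ratio of $1.6$ for items whose profit equals their size.

A second algorithm improves their general deterministic bound for every $k\ge2$. Its ratio is $3$ for $k=2$, below $2.69$ for $k=3$, and below $2.62$ for $k\ge4$. For unit profits we obtain $4/3+o(1)$ as $k\to\infty$. The constant $3/2$ is optimal for a class of algorithms that cut the bins into slots in advance, but we do not show that it is optimal in general.

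## 1 Introduction

In the online *Multiple Knapsack* problem there are $k$ bins of capacity 1, and items with sizes and profits arrive one at a time. Each item must be put in a bin or rejected before the next one is seen. We study the *removable* variant, in which packed items may be discarded at any time. A discarded item never returns, and no item moves between bins. The goal is to maximize the profit summed over all bins, called the *sum*-objective.

Besides *general* instances, two special cases have received attention. In *proportional* instances each profit equals the item's size, and in *unit* instances all profits are equal.

### 1.1 Previous and Related Results

#### 1.1.1 Knapsack problems

For one bin, the optimal deterministic ratio in the proportional case is $\phi=(1+\sqrt5)/2$ [6], and no constant deterministic ratio is possible in the general case [7].

The *sum*-objective with removals was studied by Cygan, Jeż and Sgall [3], whose work is the closest to ours. Their deterministic algorithm for general instances has ratio $3$, $3+3/(k-1)$ or $3+3/(2k-1)$ for $k\equiv0,1,2 \pmod 3$ respectively, and its randomized version has ratio 3. They also obtained $1.6$ for proportional and $1.5$ for unit instances. We know of no later improvement of these bounds.

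Balogh, Dósa, Epstein and Jeż [1] proved a deterministic lower bound of $1.2287$ for large $k$ in both special cases, and a randomized lower bound of $1.2$ in the proportional case. Without removals, the optimal ratio in the proportional case tends to $1+\ln2$ [2, 3].

#### 1.1.2 Related techniques

Packing items of size $s$ in groups of $\lfloor1/s\rfloor$ is the idea of the HARMONIC bin packing algorithm [8]. Its refinements send a fixed fraction of some items to bins with space reserved for other items [8, 9], and we do the same. Ranking items by profit times $\lfloor1/s\rfloor$ gives the optimal deterministic ratio, about $1.691$, for one bin with removals and unlimited copies of each item [5]. Our analyses bound the optimum by prices plus surpluses, as is usual for allocation with free disposal [4]. The algorithm of Section 3.1 builds on GREEDY and PGREEDY from [3].

### 1.2 Our Results

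Table 1 lists our bounds. All our algorithms are deterministic, and the guarantees have no additive constant.

| case | bins | upper bound in [3] | this paper |
|---|---|---|---|
| general | $k=2$ | $4$ | $3$ (T1) |
| general | $k=3$ | $3$ | $(5+\sqrt{33})/4\approx2.686$ (T1) |
| general | $k\ge4$ | between $3$ and $4$ | $\phi^2\approx2.618$ (T1) |
| general | $k\to\infty$ | $3$ | $\mathbf{3/2}$ (T2) |
| proportional | $k\to\infty$ | $1.6$ | $3/2$ (T2) |
| unit | $k\to\infty$ | $1.5$ | $4/3$ (T3) |

**Table 1** Deterministic ratios for the removable variant and the *sum*-objective. T refers to our theorems.

The main result is Theorem 2. Its core is a single way of cutting bins into slots, together with a rule that routes items by size alone, under which two thirds of any feasible packing can be accommodated fractionally. The convergence in Theorems 2 and 3 is slow. For small $k$ our improvement is Theorem 1, and the special-case bounds of [3] still stand.

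## 2 Preliminaries

An item $e$ has size $s_e\in(0,1]$ and profit $p_e>0$. It is *large* if $s_e>1/2$. We write ALG and OPT for the profits of the algorithm and of an optimal packing. An algorithm is $R$-competitive if $\mathrm{OPT}\le R\cdot\mathrm{ALG}$ on every input. We write $x^+=\max\{x,0\}$. Other notation is local to each subsection.

## 3 Upper bounds

### 3.1 General case—any number of bins

Let $k\ge2$ and $\kappa=k/(k-1)$. Put $\gamma=2$ for $k=2$, $\gamma=(1+\sqrt{33})/4$ for $k=3$, and $\gamma=\phi$ for $k\ge4$. In each case
$$\gamma(\gamma-1)\ge1\qquad\text{and}\qquad\gamma(\gamma+1-\kappa)\ge2 .\tag{1}$$

Items that are not large are *ordinary*. The *weight* of $e$ is $w_e=\min\{2s_e,1\}$. A bin is *taken* if it holds a large item, which is then its only item, and *ordinary* otherwise.

The algorithm keeps thresholds $\lambda\le\mu$, both initially 0. For an ordinary bin $B$ let
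$$X_B(t)=\sum_{e\in B}(p_e-tw_e)^+,\qquad F(B)=\min_{t\ge\lambda}\bigl(t+X_B(t)/\kappa\bigr).$$
The *price* of an ordinary bin is $\lambda+\gamma(F(B)-\lambda)$. The price of a taken bin is the profit of its item.

**Algorithm PRICE:** Process a new item $e$ as follows.

1. Suppose $e$ is large. If $p_e\le\mu$, reject it. Otherwise let $B$ be the cheapest of $B_2,\dots,B_k$, with price $\pi$, and set $\mu:=\max\{\mu,\min\{p_e,\pi\}\}$. If $p_e>\pi$, empty $B$ and put $e$ there. Otherwise reject $e$.
2. Suppose $e$ is ordinary. If $p_e\le\lambda w_e$, reject it. Otherwise, while $e$ has not been discarded and fits in no ordinary bin, discard an item $z$ minimizing $p_z/w_z$ among $e$ and all packed items, and set $\lambda:=p_z/w_z$ and $\mu:=\max\{\mu,\lambda\}$. If $e$ survives, put it in an ordinary bin where it fits.

The rules directly imply the following facts.

- The bin $B_1$ is always ordinary, and neither threshold decreases.
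- Packed items have $p_e\ge\lambda w_e$, and packed large items have $p_e\ge\mu$.
- Rejected or removed large items have $p_e\le\mu$.
- Rejected or removed ordinary items have $p_e\le\lambda w_e$, unless they were removed in step 1.

Let $Y_B(t)$ be the sum of $(p_e-tw_e)^+$ over the ordinary items removed from $B$ in step 1 so far. Let $v(B)$ be the profit of $B$ if it is taken, and $\lambda+X_B(\lambda)$ if it is ordinary.

**Lemma 1** *After every item, $\mathrm{ALG}\ge\sum_Bv(B)$.*

*Proof* This is clear if $\lambda=0$. Otherwise consider the most recent iteration of the loop in step 2. Just before it, every ordinary bin was filled above $1-s_e\ge1/2$.

If $z=e$, this remains true. If $z$ is another ordinary item, then $e$ goes to the bin of $z$, which ends up filled above $1-s_z\ge1/2$. If $z$ is large, its bin now holds $e$ and all other ordinary bins are filled above $1-s_e$.

In each case $B_1$ is more than half full, and any two ordinary bins hold total size above 1. Later steps only add items to ordinary bins or turn them into taken bins, which preserves both properties. Hence, if there are $n$ ordinary bins, they hold weight at least $n$ and profit at least $n\lambda+\sum_BX_B(\lambda)$. □

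**Lemma 2** *Let $B\ne B_1$. While $B$ is ordinary,*
$$Y_B(\lambda)\le\kappa(\gamma-1)\lambda\qquad\text{and}\qquad\kappa\mu+Y_B(\lambda)\le\gamma\kappa F(B).\tag{2}$$
*While $B$ is taken by an item of profit $p$,*
$$Y_B(t)\le\kappa(\gamma-1)t+(\gamma+1-\kappa)(p-t)\qquad\text{for all }t\in[\lambda,p].\tag{3}$$

*Proof* Initially (2) holds. We go through the possible changes.

*The bin stays ordinary.* Then $Y_B(\lambda)$ does not increase. Also $F(B)$ does not decrease, because an item discarded in step 2 contributes nothing to $X_B(t)$ for $t\ge\lambda$. Whenever $\mu$ grows, its new value is at most the price of $B$. The first inequality of (2) then gives
$$\kappa\mu+Y_B(\lambda)\le\kappa\lambda+\gamma\kappa(F(B)-\lambda)+\kappa(\gamma-1)\lambda=\gamma\kappa F(B).$$

*A taken bin becomes ordinary.* Then $p=\lambda=\mu$, so (2) follows from (3) and $F(B)\ge\lambda$.

*A large item is replaced by a more profitable one.* The right side of (3) grows. The inequality extends to the new values of $t$ because $Y_B$ is non-increasing.

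*An ordinary bin is taken by an item of profit $p$.* Let $t^*$ attain $F(B)$. Since $p$ exceeds the price,
$$(t^*-\lambda)+X_B(t^*)/\kappa\le(p-\lambda)/\gamma,$$
and in particular $t^*\le p$. The bin has weight at most 2, and $\kappa\le2$. So (1) gives
$$X_B(p)\le X_B(t^*)\le\kappa(\gamma-1)(p-\lambda),$$
$$X_B(\lambda)\le X_B(t^*)+2(t^*-\lambda)\le2(p-\lambda)/\gamma\le(\gamma+1-\kappa)(p-\lambda).$$
The old function $Y_B$ is at most $\kappa(\gamma-1)\lambda$ at both $\lambda$ and $p$. Thus the new function $Y_B+X_B$ satisfies (3) at these two points, and by convexity between them. □

**Theorem 1** PRICE *is $(\gamma+1)$-competitive on general instances. The ratio is $3$ for $k=2$, $(5+\sqrt{33})/4$ for $k=3$, and $\phi^2$ for $k\ge4$.*

*Proof* Charge $\mu$ for each large item and $\lambda w_e$ for each ordinary item. Any feasible bin is charged at most $\mu+\lambda$. Adding the amounts by which profits exceed charges, we get
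$$\mathrm{OPT}\le k(\mu+\lambda)+\sum_{B\text{ ordinary}}X_B(\lambda)+\sum_{B\text{ taken}}(v(B)-\mu)+\sum_BY_B(\lambda).$$
Assign to each bin its own terms. Split $k(\mu+\lambda)$ by giving $(\gamma+1)\lambda$ to $B_1$ and $\kappa\mu+(1+\gamma-\gamma\kappa)\lambda$ to each other bin.

The bin $B_1$ receives at most $(\gamma+1)v(B_1)$. So does every other ordinary bin, with its own value $v(B)$, by (2) and $F(B)\le\lambda+X_B(\lambda)/\kappa$. For a taken bin of profit $p$ we have $\kappa\mu+p-\mu\le\kappa p$, so by (3) it receives at most
$$\kappa p+(1+\gamma-\gamma\kappa)\lambda+\kappa(\gamma-1)\lambda+(\gamma+1-\kappa)(p-\lambda)=(\gamma+1)p.$$
Lemma 1 completes the proof. □

### 3.2 General case—the fractional version

We first treat bins as a continuum and ignore profits and arrival order. The aim is to fit two copies of the contents of any feasible bin into three bins cut in advance. Each item must announce three possible destinations without knowing the other items, and may then use only two of them.

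*Layout.* Cutting a bin at $b\le1/2$ creates a *short* slot of size $b$ and a *long* slot of size $1-b$. An uncut bin is one slot of size 1. Our layout has total mass 3 and consists of:

- *uncut* bins of mass $19/9$;
- *outer* bins, cut at $b\in(1/6,1/3)$ with density $2/3$, of total mass $1/9$;
- *central* bins, cut at $b\in(1/3,1/2)$ with density $14/3$, of total mass $7/9$.

This defines a measure on slots, in which the uncut bins form one atom. For $m\in[1/3,1/2]$, let $z(m)=\frac{14}3(\frac12-m)$ be the mass of bins with $b\ge m$.

*Tickets and plans.* The *tickets* of an item of size $s$ are a measure of total mass 3 on the slots of size at least $s$. A *plan* for the item is a measure of total mass 2 dominated by its tickets. We call the plan's mass on a set of slots the number of *copies* placed there.

A copy in a slot of size $c$ causes *load* $1/\lfloor c/s\rfloor$. Plans for several items are *compatible* if their total load is dominated by the layout measure.

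**Lemma 3** *Tickets can be chosen, depending only on the item's size, so that every set of items of total size at most 1 has compatible plans.*

The proof occupies the rest of this subsection. Call an item *big* if $s\in(1/3,1/2]$, *medium* if $s\in(1/4,1/3]$, *small* if $s\in(1/6,1/4]$, and *tiny* if $s\le1/6$. Items of the last three classes are *light*.

#### 3.2.1 The tickets

The tickets of a large item equal the layout measure on the long slots where it fits. The tickets of a big item of size $m$ equal the layout measure on both slots of the bins with $b\ge m$; each such slot holds exactly one copy. All remaining tickets of these items are for uncut bins. A large item thus has more than 2 uncut tickets, and a big item has $3-2z(m)$.

For a light item put $j=\lfloor1/s\rfloor$ and $u=js\ge j/(j+1)$. Let $\beta$ and $\alpha$ be $s$ times the average of $\lfloor c/s\rfloor$ over the central short and the central long slots respectively. For small items we count only two copies per central long slot, which can only overstate their load.

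Within each kind of slot, the tickets of a light item are spread in proportion to the number of copies a slot holds. Unless stated otherwise, plans are spread in the same way. Then $t$ copies cause load $ts/u$ on uncut bins, a *uniform* load of mass $ts/\beta$ on central short slots, or a uniform load of mass $ts/\alpha$ on central long slots.

The numbers of tickets are as follows, where $y=4-12s\in[0,1)$ for a medium item.

| | uncut $t_U$ | central short $t_S$ | outer short $t_O$ | central long $t_L$ |
|---|---|---|---|---|
| medium | $1+2u/3$ | $7\beta/3$ | $y/18$ | the rest |
| small | $1+2u/3$ | $7\beta/3$ | $0$ | the rest |
| tiny | $13/9$ | $7/9$ | $1/9$ | $2/3$ |

*Medium items.* A central short slot holds one copy. The longest $y$ fraction of the central long slots hold two, and the others hold one. Hence $\beta=s$ and $\alpha=s(1+y)$. The outer short slots where the item fits have mass exactly $t_O$. Substituting gives
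$$t_U=\tfrac53-\tfrac y6,\qquad t_L=\tfrac59+\tfrac{11y}{36},\qquad g:=\frac{t_L}{1+y}\in\left[\tfrac5{12},\tfrac59\right].$$

*Small items.* Here $\beta=4s-12s^2\in[1/4,1/3]$ and $\alpha=2s$.

In both classes $\alpha+\beta=6s-12s^2\ge2/3$. With $f=2-t_U=1-2u/3$, we have
$$f\le\tfrac23(\alpha+\beta)\ \text{ for both classes},\qquad f\le\tfrac{35}{24}\beta\ \text{ for small items}.\tag{4}$$
Indeed, for fixed $j$ the left sides are linear in $s$ and the right sides are concave, so it suffices to check the endpoints:

| $(j,s)$ | $(3,\frac14)$ | $(3,\frac13)$ | $(4,\frac15)$ | $(4,\frac14)$ | $(5,\frac16)$ | $(5,\frac15)$ |
|---|---|---|---|---|---|---|
| $f$ | $1/2$ | $1/3$ | $7/15$ | $1/3$ | $4/9$ | $1/3$ |
| $\alpha+\beta$ | $3/4$ | $2/3$ | $18/25$ | $3/4$ | $2/3$ | $18/25$ |
| $\beta$ | | | $8/25$ | $1/4$ | $1/3$ | $8/25$ |

Both classes also satisfy
$$\tfrac23\alpha\le t_L\le\tfrac73\alpha.\tag{5}$$
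For medium items this says $2s/3\le g\le7s/3$. For small items $t_L=1+f-7\beta/3\ge5/9$ gives the lower bound, and $1+f\le22/15<\frac73(\alpha+\beta)$ gives the upper bound.

*Tiny items.* Here $u\ge6/7$. The average of $\lfloor c/s\rfloor$ over $c\in[c_0,c_0+s]$ is $c_0/s$. By monotonicity, its average over $[c_0,c_0+1/6]$ is at least that. Therefore $\beta\ge1/3$ and $\alpha\ge1/2$, and $t$ copies cause a uniform load of mass at most $6ts$ on the outer short slots. Moreover,
$$\frac{13}{9u}+\frac2{9\beta}\le\frac73.\tag{6}$$
For $j\ge7$ the left side is at most $104/63+2/3=146/63$. For $j=6$ we have $\beta=5s-18s^2$, and (6) becomes
$$\frac{13}{54}+\frac2{9(5-18s)}\le\frac{7s}3.$$
The left side is convex. It equals $305/918<1/3$ at $s=1/7$ and $19/54<7/18$ at $s=1/6$, which proves (6).

#### 3.2.2 Three plans for light items

In each plan, the copies not mentioned go to uncut bins. The ticket and load bounds follow from (4), (5) and the estimates for tiny items.

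**Plan N.** A medium or small item puts $2\alpha/3$ copies in central long slots and $2\beta/3$ in central short slots. A tiny item puts $1/3$ and $2/9$ there, respectively. The load is at most $2s/3$ on each kind of central slot. The uncut load is at most $t_Us/u\le2s$.

**Plan A.** The item uses all its central tickets, and a medium item also uses all its outer tickets. This leaves $2u/3$ uncut copies for a medium or small item, and $5/9$ for a tiny one. The load is at most $7s/3$ on each kind of central slot and at most $2s/3$ on uncut bins.

**Plan H** (small and tiny items only). A small item puts $f$ copies in central short slots. Its load is at most $35s/24$ there and at most $23s/12$ on uncut bins.

A tiny item keeps $13/9$ uncut copies, with load at most $91s/54$. If the set contains a medium item, the other $5/9$ copies go to central short slots, with load at most $5s/3$. Otherwise $14/27$ copies go there, with load at most $14s/9$, and $1/27$ go to outer short slots, with load at most $2s/9$.

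#### 3.2.3 Choosing compatible plans

**Case 1: There is no large item.** Light items follow plan N, so each occupies at most a $6s/7$ fraction of every central slot. A big item of size $m$ uses the fraction $\theta=1/14+6m/7\ge5/14$ of its central tickets. There are at most two big items, so every central slot is occupied to at most $6/7+2/14=1$.

A big item has $2-2\theta z(m)$ copies left. Its uncut tickets suffice, because $2(1-\theta)z(m)\le2\cdot\frac9{14}\cdot\frac79=1$. Its uncut load is
$$1-\theta z(m)=2m+(1-2m)\left(\tfrac56-2m\right)\le2m+\tfrac1{18}.$$
The total uncut load is thus at most $2+1/9$.

In the remaining cases there is a large item. Let $r<1/2$ be the total size of the other items. The large item fills the long slots of all bins with $b\le r$ and puts its remaining copies in uncut bins. The uncut mass left for the other items is
$$\max\{1/9,\,2r/3\}\ \text{ if }r\le1/3,\qquad 1-z(r)\ \text{ if }r\ge1/3.\tag{7}$$

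**Case 2: $r\le1/3$.** All other items follow plan A. The load on each kind of central slot is at most $7r/3\le7/9$, and the uncut load is at most $2r/3$. There is at most one medium item, so the outer short slots are not overloaded.

**Case 3: There is a big item, of size $m$.** The remaining items are tiny, of total size $\eta=r-m<1/6$. Each puts $13/9$ copies in uncut bins, $1/9$ in outer short slots and $4/9$ in central short slots. The outer load is at most $6\eta/9<1/9$. The central short load has mass $\zeta=\sum4s/(9\beta)\le4\eta/3$.

The big item takes the long slots with $b>r$ and whatever remains of the short slots with $b\ge m$. This gives at least $z(r)+z(m)-\zeta$ copies. Its uncut tickets cover the rest, because
$$z(m)-z(r)+\zeta\le\tfrac{14}3\eta+\tfrac43\eta\le1.$$
Its uncut load is at most $1-z(r)-7\eta/3+\zeta/2$. The tiny items add $\sum13s/(9u)$. By (6) the total is at most $1-z(r)$, as (7) requires.

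**Case 4: $r>1/3$ and there is no big item.** Write $r=1/3+x/6$ with $x\in(0,1)$. The large item occupies the longest $x$ fraction of the central long slots. Call these *blocked* and the others *free*. By (7), the available uncut mass is
$$\tfrac29(1-x)+x.\tag{8}$$

There is at most one medium item. Let $q$ be its size, with $q=0$ if there is none. Put $v_0=1/3-q$ and $v_1=1/2-q$. The small and tiny items have total size $v=(1-x)v_0+xv_1>0$.

Each small or tiny item follows plan A with coefficient $\omega=(1-x)v_0/v$ and plan H with coefficient $1-\omega=xv_1/v$, with one change. In the long slots it uses the fraction $v_0/v\le1$ of its tickets for the free slots, and nothing else. Together these items occupy at most a $3v_0=1-3q$ fraction of each free slot.

For a small item the change preserves the number of copies, since its long tickets are uniform. For a tiny item, the ticket density on long slots is at most $4/3$ times its average, because $\lfloor c/s\rfloor\le2/(3s)$ and $\alpha\ge1/2$. The number of copies it loses is therefore at most
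$$\frac{v_0}v\cdot\frac x3\,t_L=\frac29(1-\omega)\frac{v_0}{v_1}.$$
These copies go to uncut bins. The tickets allow this, since the uncut copies then number at most $\omega(5/9+2/3)+(1-\omega)13/9\le13/9$.

We account for the extra load by raising the uncut rate of plan H for tiny items from $91/54$ to $91/54+\frac7{27}v_0/v_1$. This rate is below 2 if $q=0$. Otherwise $v_0/v_1\le1/3$, and the rate is below $11/6$.

Consequently, the small and tiny items cause loads of at most
$$\tfrac73(1-x)v_0+xv_1\sigma\ \text{ on central short slots},\qquad\tfrac23(1-x)v_0+xv_1\rho\ \text{ on uncut bins}.\tag{9}$$
Here $(\sigma,\rho)=(14/9,2)$ if $q=0$. Otherwise $(\sigma,\rho)$ is a convex combination of $(35/24,23/12)$ and $(5/3,11/6)$.

*Case 4.1: There is no medium item.* The bounds in (9) equal $7/9$ and (8) respectively. The outer short load is at most $2r/9<1/9$. So the plans are compatible.

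*Case 4.2: There is a medium item.* From now on $y$, $g$ and the ticket counts refer to this item, so $v_0=y/12$ and $v_1=(2+y)/12$. Both extreme choices of $(\sigma,\rho)$ satisfy
$$\sigma+2\rho\le\tfrac{16}3,\qquad\sigma+3\rho\le\tfrac{22}3.\tag{10}$$
Define
$$h=\tfrac79-v_1\sigma,\qquad d=(2-t_U-t_O-h)^+=\left(v_1\sigma-\tfrac{4-y}9\right)^+.$$
Since $3v_0\le v_1\le1/4$, we have $0\le h\le7/9-7v_0/3=t_S$. Since $\sigma\le5/3$, we have $d\le(y/4-1/6)^+\le y/12$. The medium item is placed as follows.

- It uses all its outer tickets. No other item uses the outer short slots.
- It puts $(1-x)t_S+xh$ copies in central short slots. Together with (9), this gives load $7/9$.
- It uses all its tickets for free long slots, occupying at most a $3q$ fraction of each by (5). This gives $(1-x)t_L-\xi$ copies, where $\xi=g\,(y(1-x)-(y-x)^+)$. Note that $0\le\xi\le1-x$ and $\xi\le gx(1-y)$.
- It puts $xd$ copies in blocked slots that hold two copies. It has $2g\min\{x,y\}\ge xd$ tickets there. This displaces $xd/2$ copies of the large item, which move to uncut bins.
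- Its remaining $2q(1-x)+\xi+x(2-t_O-h-d)$ copies go to uncut bins. This number is at most $(1-x)(2q+1)+xt_U=t_U$.

Add the uncut load of the medium item, the displaced copies, and the uncut load in (9). Using $g\le5/9$, the total is at most $\frac29(1-x)+x\Phi(y)$, where
$$\Phi(y)=\tfrac5{27}(1-y)+\tfrac13\left(\tfrac{11}9-\tfrac y{18}+v_1\sigma\right)+\tfrac d6+v_1\rho .$$
For fixed $\sigma$ and $\rho$, this is a convex function of $y\in[0,1]$. At $y=0$ we have $d=0$, and at $y=1$ we have $d=\sigma/4-1/3$. Hence (10) gives
$$\Phi(0)=\tfrac{16}{27}+\tfrac{\sigma+3\rho}{18}\le1,\qquad\Phi(1)=\tfrac13+\tfrac{\sigma+2\rho}8\le1.$$
The uncut load is therefore within (8). This proves Lemma 3. □

### 3.3 General case—the full version

We now turn the fractional construction into a deterministic online algorithm. Let $k$ be sufficiently large, and put
$$N=6\left\lceil(k/\log k)^{1/5}\right\rceil,\qquad\varepsilon=1/N,\qquad L=\lceil\log_2k\rceil.$$
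We set aside $L$ *reserve* bins. The slots of the other bins are grouped into $O(1/\varepsilon)$ *pools*, specified later, with the following properties.

- All slots of a pool $P$ have the same size $c_P\ge1/6$, a multiple of $\varepsilon$.
- Pool $P$ has a *share* $a_P\ge2\varepsilon/9$ and contains at least $(1-2\varepsilon)a_Pk$ slots.
- For every size $s$ there is a probability distribution $\pi_P(s)$ on the pools with $c_P\ge s$.

*Precious items.* When an item $e$ arrives, let $V$ be the optimum of the fractional one-bin knapsack problem on the items seen so far, including $e$. The *epoch* of $e$ is $h=\lfloor\log_2V\rfloor$. The item is *precious* if $p_e/s_e\ge2^{h+1}$.

The precious items of epoch $h$ have total size below 1, since otherwise $V\ge2^{h+1}$ when the last of them arrives. So they fit in one bin, and their total profit is below $2^{h+1}$. The fractional optimum is at most twice the integral one, so $V\le2\,\mathrm{OPT}$. Thus every other item has $p_e/s_e\le4\,\mathrm{OPT}$.

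*Types.* Consider the items that are not precious. Those of size at most $\varepsilon$ are *dust* and have *mass* $m_e=s_e/\varepsilon$. All others have mass 1. Dust forms one *kind*. Two other items have the same kind if they agree on $\lfloor i\varepsilon/s\rfloor$ for all $i=1,\dots,N$. There are $O(N^2)$ kinds.

Round $p_e$ down to $\tilde p_e=m_e(1+\varepsilon)^\ell$ with $\ell$ an integer. The *type* of $e$ is its kind together with $\ell$.

For a pool $P$ in which $e$ fits, let $n_{eP}=c_P/\varepsilon$ for dust and $n_{eP}=\lfloor c_P/s_e\rfloor$ otherwise. The *weight* of $e$ in $P$ is $w_{eP}=m_e/n_{eP}$, so
$$s_e\le s_e/c_P\le w_{eP}\le1/\lfloor c_P/s_e\rfloor.$$
In particular, items of total weight at most 1 fit in a slot. The *rank* of $e$ in $P$ is $\tilde p_e/w_{eP}$. It depends only on the type and the pool, and it is at most $4\,\mathrm{OPT}$.

A slot is either empty, with rank 0, or holds items of one type and has their rank. In each pool, at most one slot of each type is *open*. Every type has a *credit*, initially 0, with each pool in which it fits.

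**Algorithm SLOTS:** Process a new item $e$ as follows.

1. If $e$ is precious and has epoch $h$, put it in reserve bin $h\bmod L$, after removing any items of earlier epochs from that bin. Skip the remaining steps.
2. Add $m_e\pi_P(s_e)$ to the credit of its type with each pool $P$. Send $e$ to a pool with the largest credit, and subtract $m_e$ from that credit.
3. If that pool has an open slot of this type whose weight would stay at most 1, put $e$ there. Otherwise close that slot, if it exists. Then, if the rank of $e$ exceeds the least rank in the pool, empty a slot of least rank and open it with $e$. If not, reject $e$.

**Lemma 4** *Let numbers $x_{eP}\in[0,\pi_P(s_e)]$ satisfy $\sum_ex_{eP}/\lfloor c_P/s_e\rfloor\le a_Pk$ for every pool $P$, where the sum is over the items that fit in $P$. Then*
$$\mathrm{ALG}\ge(1-O(\varepsilon))\sum_{e,P}p_ex_{eP}-O(\varepsilon)\,\mathrm{OPT}.$$

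*Proof* Let $H$ be the last epoch. The precious items that are removed belong to epochs at most $H-L$, so their total profit is at most $2^{H-L+2}\le8\,\mathrm{OPT}/k$. Since $\sum_Px_{eP}\le1$, this accounts for the precious items. The sums below range over the other items.

The least rank in a pool $P$ never decreases. Let $\lambda_P$ be its final value. Items sent to $P$ have rank at least $\lambda_P$ if they are held at the end, and at most $\lambda_P$ otherwise. If $W_P$ is the final weight in $P$, the profit of the pool is therefore at least
$$\lambda_PW_P+\sum_{e\text{ sent to }P}(\tilde p_e-\lambda_Pw_{eP})^+.\tag{11}$$
Let $\Delta_P$ be the sum of $\min\{\text{rank},\lambda_P\}$ over the types that occur and fit in $P$. We bound two rounding losses in terms of $\Delta_P$.

*Partly filled slots.* A closed slot has weight 1, or at least $1-6\varepsilon$ if it holds dust. Open slots have distinct types of rank at least $\lambda_P$. If $\lambda_P>0$, no slot is empty. Hence
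$$\lambda_PW_P\ge(1-8\varepsilon)\lambda_Pa_Pk-\Delta_P.\tag{12}$$

*Routing.* The credits of a type sum to zero between arrivals. So the credit chosen in step 2 is positive before the subtraction, and all credits stay above $-1$. The mass of a type sent to $P$ thus exceeds $\sum m_e\pi_P(s_e)$, summed over that type, by at most 1. Now
$$(\tilde p_e-\lambda_Pw_{eP})^+=\tilde p_e-\frac{m_e}{n_{eP}}\min\{\text{rank},\lambda_P\},$$
where $n_{eP}\ge1$ and the coefficient of $m_e$ is constant within a type. Every item is sent to exactly one pool, so
$$\sum_P\sum_{e\text{ sent to }P}(\tilde p_e-\lambda_Pw_{eP})^+\ge\sum_{e,P}\pi_P(s_e)(\tilde p_e-\lambda_Pw_{eP})^+-\sum_P\Delta_P.\tag{13}$$

To bound $\Delta_P$, put $\tau=\mathrm{OPT}/k$. The ranks of one kind lie in a geometric progression with ratio $1+\varepsilon$ and are at most $4k\tau$. Only $O(\varepsilon^{-1}\log k)$ of them exceed $\tau$, and the others sum to $O(\tau/\varepsilon)$. Summing over kinds,
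$$\Delta_P=O(\varepsilon^{-3}\log k)(\lambda_P+\tau)=O(\varepsilon^2k)(\lambda_P+\tau).$$
As $a_P\ge2\varepsilon/9$ and there are $O(1/\varepsilon)$ pools, we get
$$\sum_P\Delta_P=O(\varepsilon)\Bigl(\sum_P\lambda_Pa_Pk+\mathrm{OPT}\Bigr).$$

By (11)–(13), there is $\theta=1-O(\varepsilon)$ in $[0,1]$ such that the profit of the pools is at least
$$\theta\sum_P\lambda_Pa_Pk+\theta\sum_{e,P}x_{eP}(\tilde p_e-\lambda_Pw_{eP})-O(\varepsilon)\,\mathrm{OPT}.$$
By assumption $\sum_ex_{eP}w_{eP}\le a_Pk$, so the terms containing $\lambda_P$ have a non-negative sum. Finally, $\tilde p_e\ge p_e/(1+\varepsilon)$. □

**Theorem 2** *There is a deterministic algorithm for general instances with $k\ge2$ bins whose competitive ratio is at most $3/2+O((\log k/k)^{1/5})$.*

*Proof* For bounded $k$, use Theorem 1. For large $k$, run SLOTS with the following pools.

For each multiple $b$ of $\varepsilon$ in $[1/6,1/2]$, put $\nu_b=2\varepsilon/3$ if $b<1/3$ and $\nu_b=14\varepsilon/3$ otherwise. Cut $\lceil(1-2\varepsilon)\nu_bk/3\rceil$ bins at $b$. Their short slots form one pool and their long slots another, each with share $\nu_b/3$. One more pool, with share $19/27$, consists of $\lceil(1-2\varepsilon)19k/27\rceil$ uncut bins.

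Since $\sum_b\nu_b=8/9+14\varepsilon/3$, the number of bins used, including the reserve, is at most
$$(1-2\varepsilon)(1+14\varepsilon/9)k+N+L\le k-4\varepsilon k/9+N+L\le k.$$

Map the slots of the fractional layout to pools as follows. For a short slot round the cut up to a multiple of $\varepsilon$, and for a long slot round it down. Uncut bins map to the uncut pool. No slot shrinks. The density of cuts is non-decreasing and changes only at the grid point $1/3$, so the mass mapped to a pool $P$ is at most $3a_P$. Define $\pi_P(s)$ as one third of the tickets of size $s$ that are mapped to $P$.

Apply Lemma 3 to each bin of an optimal packing. For an item $e$ in that packing, let $x_{eP}$ be one third of its copies mapped to $P$. For all other items let $x_{eP}=0$. Then $x_{eP}\le\pi_P(s_e)$, and each optimal bin contributes at most $a_P$ to the constraint of Lemma 4 for $P$. Every item of the optimal packing has $\sum_Px_{eP}=2/3$. Hence $\mathrm{ALG}\ge(2/3-O(\varepsilon))\,\mathrm{OPT}$. □

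### 3.4 Unit case

**Theorem 3** *There is a deterministic algorithm for unit instances with $k\ge2$ bins whose competitive ratio is at most $4/3+O((\log k/k)^{1/5})$.*

*Proof* We may again assume that $k$ is large. Run SLOTS with a single pool of $\lceil(1-2\varepsilon)k\rceil$ uncut bins and share 1.

Consider an optimal bin with sizes $s_1\ge\dots\ge s_n$, and put $w_i=1/\lfloor1/s_i\rfloor$. By Lemma 4, it suffices to select $3n/4$ of these items fractionally, with total weight at most 1.

- If $n=1$, take the item.
- If $n=2$, then $w_2\le1/2$. Take item 2 and half of item 1.
- If $n=3$, take items 2 and 3 and a quarter of item 1. The weight is at most $1/2+1/4+1/4$ if $s_1>1/2$, and at most $1/2+1/3+1/8$ otherwise.
- If $n\ge4$, take all items but the first. Each has $w_i\le s_i/(1-s_i)\le s_i/(1-s_1)$, so their weights sum to at most 1. □

## 4 A note on fixed slots

Call an algorithm a *fixed-slot* algorithm if it has two properties. First, it cuts every bin into finitely many slots before the input starts, possibly at random, and packs each item within a slot. Second, any two items larger than $1/3$ that share a slot of size $c$ have the same value of $\lfloor c/s\rfloor$. Apart from its reserve bins, SLOTS is such an algorithm.

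**Theorem 4** *No fixed-slot algorithm has a competitive ratio below $3/2$, even on proportional instances against an oblivious adversary. If $o(k)$ bins are exempt from the restriction, the lower bound is $3/2-o(1)$.*

*Proof* We use nearly the same sizes as in the randomized lower bound of [1]. For all but countably many $\delta\in(0,1/6)$, with probability one no slot has size exactly $1/3+\delta$. Choose an arbitrarily small such $\delta$, and issue $k$ items of size $1/3+\delta$ and $k$ items of size $2/3-\delta$. Then $\mathrm{OPT}=k$.

A bin holding items of both sizes is full. It must therefore have a slot of size exactly $1/3+\delta$, or hold both items in one slot of size 1. The first option has probability zero. The second is forbidden, since the two values of $\lfloor1/s\rfloor$ are 2 and 1. So each restricted bin earns at most $2/3+2\delta$, and each exempt bin earns at most 1. □

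## 5 Conclusion and open problems

For many bins, the optimal deterministic ratio on general instances now lies between $1.2287$ [1] and $3/2$. By Theorem 4, a better upper bound requires either cuts that adapt to the input or slots that mix items of different size classes.

It would also be interesting to speed up the convergence in Theorem 2, and to determine the optimal ratios for small $k$. For two bins, the deterministic ratio lies between 2 [3] and 3.
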